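# The Least Tail Risk and Its Price in Output-Feedback Control of Linear Systems with Regular Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how rare output feedback can make the event that a linear system leaves a compact convex safe set, and how much average Linear Quadratic (LQ) performance this costs. The plant is controllable and observable. The noise is i.i.d. with a positive, locally regular density, and the process noise has all moments. The output noise may be heavy-tailed and correlated with the process noise.

For a minimum-phase regulated output of dimension $d$, we find the exact exponent of the least failure probability. It is the exponent of the hardest test among $d+1$ noise hypotheses that produce the same measurements.

Under an additional tail regularity condition, and with no minimum-phase assumption, we then determine the structure of near-optimal policies for large safe sets of states. Every policy of finite cost is matched, up to arbitrarily small relative changes of the set and the exponent, by the risk-neutral controller with a constant offset and a rarely active override. Holding the offset is asymptotically the whole price of risk aversion, and the price vanishes when the noise and the set are symmetric. For fully actuated plants, the offset solves a static convex program.

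## 1 Introduction

A controller with good average performance can still let a system fail occasionally, and in safety-critical applications these failures drive the design. The difficulty is greatest under partial observations and non-Gaussian noise. A large measurement may then be a real disturbance, which needs a fast response, or a sensor outlier, which should be ignored.

Koumpis, Tsiamis and Kalogerias [1] address this problem by constraining predictive variances of the state and the output. Their optimal policy is affine in the minimum mean square error (mmse) estimate. It differs from the risk-neutral policy by an inflated gain and by an offset that involves third moments. Predictive variance is a tractable substitute for the probability of failure, so two questions remain. How small can output feedback make that probability? How much average performance must be given up? We address both in the rare-event regime, over all causal nonlinear policies.

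**Exact exponent of the least risk.** Theorem 1 shows that a testing lower bound is exponentially tight for minimum-phase outputs. The noise may be any shock added to an independent nondegenerate Gaussian background, provided that the process noise has all moments. The output noise needs no moments.

**Separation of performance and safety.** Theorem 2 treats large state constraints for every controllable and observable plant, under regular tails. Outside rare episodes, a near-optimal policy uses the risk-neutral gain and a constant offset. Thus, once a nonlinear override is allowed, the offset is the only feature of [1] that has to be paid for.

**Symmetry and skewness.** In the same setting, the price tends to zero if the noise and the safe set are symmetric. Skewed sensor noise alone can make it quadratic in the size of the set. Corollary 1 gives the asymptotic cost–risk frontier for fully actuated plants.

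**Related work.** Predictive variance constraints were developed in [2], [3], and extended to temporally coupled states in [4]. Exponential costs [5], their small-noise limits [6] and escape criteria [7], [8] treat rare events under Gaussian noise. The tail of the cumulative cost under linear feedback is studied in [9]. State tails over a communication channel are analyzed in [10], where an encoder is available. Robust filters such as [11] control an average error under outliers. To our knowledge, earlier work gives neither the optimal failure exponent nor its LQ price under general non-Gaussian noise and partial observations.

Our lower bound is Le Cam's method [12]. Its attainability in i.i.d. estimation is studied in [13], [14], and can fail even for location families [14]. Here the unknown is a trajectory whose dimension grows with time. We borrow the decomposition at the last meeting of two paths from the analysis of convolutional codes [15], minimum-energy paths from [16], and the reduction of minimum-phase control to prediction from [17]. Overrides and offsets are established design tools, known as safety filters [18] and back-off [19]. Our contribution is their asymptotic optimality in the present setting.

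**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $|x|_Q^2=x^\top Qx$, and $B^+$ for the pseudoinverse. The long-run average of a sequence is $\langle a_t\rangle=\limsup_N N^{-1}\sum_{t=1}^Na_t$. Constants $c,c_\varepsilon$ may change from line to line. They never depend on time or on the parameters $r,L$ below.

## 2 Tail-constrained Linear Quadratic formulation with partial observations

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t+v_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$. The pairs $\omega_t=(w_t,v_t)$ are i.i.d. with a continuous positive density $f$, and $f_w$ is the density of $w_t$. A policy chooses $u_t$ as a function of $y_{1:t}$. The effect of past inputs can be subtracted from the outputs. Hence $\mathscr F_t=\sigma(y_{1:t})$ and the mmse error $e_t$ do not depend on the policy.

**Assumption 1 (Plant).** The pair $(A,B)$ is controllable, $(A,C)$ is observable, $B$ has full column rank, and $Q,R\succ0$.

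**Assumption 2 (Noise Regularity).** The process noise has moments of every order. For every $\varrho>0$, the function
$$\operatorname{osc}_\varrho(\omega)=\sup_{|h|\le\varrho}|\log f(\omega+h)-\log f(\omega)|$$
satisfies $\mathbb E e^{s\operatorname{osc}_\varrho(\omega_1)}<\infty$ for all $s>0$.

The second condition holds whenever $\omega_t$ is the sum of a nondegenerate Gaussian vector $g$ and an arbitrary independent shock. Indeed, the Gaussian likelihood ratio and Jensen's inequality give $e^{\operatorname{osc}_\varrho(\omega)}\le c\,\mathbb E[e^{c|g|}\mid\omega]$.

Let $H\in\mathbb R^{d\times n}$ have rank $d$, and let $K\subset\mathbb R^d$ be nonempty, compact and convex. We pose the problem
$$\min_u\ J(u)=\big\langle\mathbb E(|x_t|_Q^2+|u_t|_R^2)\big\rangle\quad\text{s.t.}\quad \mathcal R(u;K)=\big\langle\mathbb P(Hx_t\notin K)\big\rangle\le e^{-L}.\tag{1}$$

Fix a delay $\tau\ge1$ such that $HA^jB=0$ for $0\le j<\tau-1$. The choice $\tau=1$ is always allowed, and we use it when $H=I$. Call the output *minimum phase* if $D=HA^{\tau-1}B$ has rank $d$ and some gain $F$ makes $A+BF$ Schur stable with $HA^{\tau-1}(A+BF)=0$. This is the setting of minimum-variance control [17]. It includes $H=I$ when $B$ is invertible.

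## 3 Optimal risk-averse controllers

We first determine which risk levels are feasible in (1), and then what they cost.

### 3.1 The least risk

An *excursion* is a sequence $\Delta=(\Delta_1,\dots,\Delta_k)$ in $\mathbb R^n$, with $\Delta_0=0$. It defines the noise shift
$$\delta_t=(\delta_t^w,\delta_t^v)=(\Delta_t-A\Delta_{t-1},\,-C\Delta_t).$$
This shift displaces the state by $\Delta_t$ and leaves the measurements unchanged.

The last $\tau$ measurements arrive too late to affect $Hx_k$. We therefore retain $(w_t,v_t)$ for $t\le k-\tau$, and only $w_t$ for later times. Let $p_k$ be the density of the retained noise and $\delta(\Delta)$ its shift. Define
$$\Omega(K)=\sup\int\min_{0\le j\le d}p_k\big(\omega+\delta(\Delta^j)\big)\,d\omega.\tag{2}$$
The supremum is over all $k$ and all $d+1$ excursions whose end points $H\Delta_k^j$ fit in no translate of $K$. For $K=[-r,r]$, this is the largest overlap of two hypotheses that end more than $2r$ apart. The definition involves neither a filter nor a policy.

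**Theorem 1 (Least Risk).** *Let Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$, independent of $K$, such that:*

1. *Every policy has $\mathcal R(u;K)\ge\Omega(K)/(d+1)$.*
2. *For every policy and every $T\ge\tau$, some $\mathscr F_{T-\tau}$-measurable vector $a$ satisfies $\mathbb P(Hx_T+a\notin K)\le c_\varepsilon\Omega(K)^{1-\varepsilon}$.*
3. *If the output is minimum phase, some policy of finite cost has $\mathcal R(u;K)\le c_\varepsilon\Omega(K)^{1-\varepsilon}$.*

*Proof.* See Appendices 6.1 and 6.2. ∎

For minimum-phase outputs, it follows that
$$\log\inf_u\mathcal R(u;K)\sim\log\Omega(K)$$
along every family of sets with $\Omega(K)\to0$.

Let $u^0$ be the risk-neutral policy, which applies the stationary affine LQ law to the mmse estimate. Let $x^0$ be its state and $J_0$ its cost. For any other policy, put $\bar x=x-x^0$ and $\bar u=u-u^0$. Then $\bar x_{t+1}=A\bar x_t+B\bar u_t$.

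**Proposition 1 (Risk-Neutral Baseline).** *Let Assumptions 1 and 2 hold.*

1. *Every moment of $e_t$, $x_t^0$ and $u_t^0$ is bounded uniformly in $t$.*
2. *If $J(u)<\infty$, then $J(u)=J_0+\langle\mathbb E(|\bar x_t|_Q^2+|\bar u_t|_R^2)\rangle$.*
3. *Fix a compact $K\subset\mathbb R^n$. For all $r\ge1$, $\varepsilon\in(0,1)$ and $\mathscr F_{t-1}$-measurable $a_t$,*
$$\langle\mathbb P(|x_t^0|>cr)\rangle\le c_\varepsilon\langle\mathbb P(x_t^0+a_t\notin rK)\rangle^{1-\varepsilon}.$$

*Proof.* See Appendix 6.2. ∎

Together with Theorem 1, part 3 determines the least state risk exponent of a general plant up to a constant dilation of the safe set.

### 3.2 Structure and cost of optimal policies

We now take $H=I$ and safe sets $rK$, where $K$ contains the origin in its interior. Put
$$\varphi=1+\log(\sup f/f),\qquad\varphi_w=1+\log(\sup f_w/f_w).$$

**Assumption 3 (Tail Regularity).** The output noise has a finite moment of some positive order. For every $\varepsilon>0$ and all $a,b$,
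$$|\varphi(a+b)-\varphi(a)|\le\varepsilon\varphi(a)+c_\varepsilon\varphi(b),\tag{3}$$
and the same holds for $\varphi_w$.

Condition (3) holds if $\varphi$ is asymptotic to a continuous homogeneous function of positive degree that is positive away from zero. This covers finite mixtures of nondegenerate Gaussians, skew-normal laws and asymmetric Laplace laws. It also holds for Student laws, and it is preserved by independent products.

Call $m\in\mathbb R^n$ an *equilibrium* if $m=Am+Bu_m$ for some input $u_m$. Its holding cost is $\gamma(m)=|m|_Q^2+|u_m|_R^2$. Call $\sum_t\varphi(\delta_t)$ the *action* of an excursion, and define
$$V(\xi)=\inf_{k\ge1,\ \Delta_k=\xi}\ \sum_{t=1}^k\varphi(\delta_t),\qquad S_L=\{A\xi+w:\ V(\xi)+\varphi_w(w)\le L\}.$$
Thus $S_L$ is the set of displacements that noise of action at most $L$ can produce without any warning in the measurements.

**Theorem 2 (Price of Risk Aversion).** *Let Assumptions 1–3 hold, and fix $K$ and $\varepsilon\in(0,1)$. The following holds for all sufficiently large $r$ and all $L>0$. If a policy $u$ has finite cost and $\mathcal R(u;rK)\le e^{-L}$, then there are an equilibrium $m$ and a policy $u'$, with state $x'$, such that:*

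1. $\mathcal R(u';(1+\varepsilon)rK)\le e^{-(1-\varepsilon)L}$.
2. *For each sufficiently large $t$, with probability at least $1-r^{-1/\varepsilon}$,*
$$x_t'=x_t^0+m,\qquad u_t'=u_t^0+u_m.$$
3. $J(u')-1/r\le J_0+\gamma(m)\le J(u)$.
4. $m+S_{(1-\varepsilon)L}\subset(1+\varepsilon)rK$.

*If $f$ is even and $K=-K$, one can take $m=0$, so that $J(u')\le J_0+1/r$.*

The proof rests on a pathwise bound for the nonlinear filter. Since $\omega_1$ has a positive moment, Hölder's inequality gives $\int f^{1-\theta}<\infty$ for some $\theta>0$. Choose $c_1$ with $\mathbb Ee^{\theta(\varphi(\omega_1)-c_1)}\le1/2$, and set
$$W_t=\max_{0\le k\le t}\sum_{s=t-k+1}^t(\varphi(\omega_s)-c_1).$$
This variable measures how unusual the recent noise has been. It satisfies $\mathbb Ee^{\theta W_t}\le2$.

**Lemma 1 (Posterior Bound).** *Let Assumptions 1–3 hold, and let $\nu_t$ be the density of $x_t^0$ given $\mathscr F_t$. For all $\varepsilon\in(0,1)$ and $\eta>0$, and every noise realization,*
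$$\nu_t(x_t^0+\xi)\le e^{c_\varepsilon(1+W_t)-(1-\varepsilon)V(\xi)},\qquad |x_t^0|+|u_t^0|\le c_\eta e^{\eta W_t}.\tag{4}$$

*Proof (Lemma 1).* See Appendix 6.3. ∎

*Proof (Theorem 2).* See Appendix 6.4. ∎

By (4), the filter's tail at ordinary times has one deterministic envelope. A policy with small risk must spend almost all its time at points from which it can survive an error of that kind. Convex combinations of such points are almost equally safe, so the controller can wait at their mean.

Let $J^*(r,L)$ be the value of (1) for the set $rK$, and define
$$\gamma^*(r,L)=\inf\{\gamma(m):\ m\text{ an equilibrium},\ m+S_L\subset rK\},\qquad\inf\emptyset=\infty.$$

**Corollary 1 (Cost–Risk Frontier).** *Under Assumptions 1–3, for each $\varepsilon\in(0,1)$, all large $r$ and all $L>0$,*
$$J^*(r,L)\ge J_0+\gamma^*((1+\varepsilon)r,(1-\varepsilon)L).$$
*If also $B$ is invertible and $\Omega(rK)\le e^{-(1+\varepsilon)L}$, then*
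$$J^*(r,L)\le J_0+\gamma^*((1-\varepsilon)r,(1+\varepsilon)L)+1/r.$$

*Proof.* See Appendix 6.5. ∎

## 4 Examples and results

Consider $x_{t+1}=ax_t+u_t+w_{t+1}$ and $y_t=x_t+v_t$, with independent noises and safe set $[-r,r]$.

### Case 1. (Gaussian process noise, Gaussian output noise)

Let $a\ne0$, let the noises be centered, and let $P$ be the steady-state Kalman prediction variance. The least risk has exponent asymptotic to $r^2/(2P)$. Among constant gains on the mmse estimate, only $-a$ attains it. This gain costs a fixed amount more than $J_0$, because $R>0$. By Theorem 2, any fixed fraction below one of the optimal exponent is attainable at cost $J_0+o(1)$.

### Case 2. (Symmetric process noise, skewed output noise)

Let $a>1$ and $f_w(s)\propto e^{-\mu_0|s|}$. Let the density of $v$ be continuous and proportional to $e^{-\mu_\pm|s|}$ for $\pm s\ge0$. Put
$$\kappa_\pm=\min\Big\{\mu_0,\frac{\mu_\mp}{a-1}\Big\},\qquad\kappa=\frac{\kappa_+\kappa_-}{\kappa_++\kappa_-}.$$
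For $L=\ell r$ and large $r$, problem (1) is infeasible if $\ell>2\kappa$. If $\ell<2\kappa$, then
$$J^*(r,\ell r)=J_0+\big(Q+(a-1)^2R\big)\Big(\frac{\ell}{\min(\kappa_+,\kappa_-)}-1\Big)_+^2r^2+o(r^2).\tag{5}$$
Here sensor skewness alone can force an offset of the state. The state constraint of [1] produces no offset in this example, since the third moment of $w$ vanishes.

To prove (5), use the identity
$$\Delta_k=\sum_{t\le k}\delta_t^w+(a-1)\sum_{t<k}\Delta_t.$$
It shows that reaching $z$ without warning takes action at least $\kappa_\pm|z|$, according to the sign of $z$. A final jump or the path $\Delta_t=a^{t-k}z$ attains this bound up to $O(\log|z|)$. Hence the end points of $S_L$ are $\pm L/\kappa_\pm+O(\log L)$. Using two such paths in (2), and integrating over a unit cube, gives $\Omega\ge e^{-2\kappa r-O(\log r)}$.

Conversely, let $\Delta$ be the difference of two excursions, with $\Delta_k>2r$. Bound the minimum in (2) by $p_k(\omega+\delta)^sp_k(\omega)^{1-s}$, where $s=\kappa/\kappa_+$. The integral factorizes, and every factor is at most one. A process factor is at most $c(1+|\delta_t^w|)e^{-\kappa|\delta_t^w|}$. A sensor factor is at most $c(1+\Delta_t)e^{-\kappa(a-1)\Delta_t}$ for $\Delta_t>0$, and decays exponentially for $\Delta_t<0$.

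Keep only the steps after the last visit of $\Delta$ to $[-M,M]$. For large $M$, a fraction $\varepsilon$ of the exponents absorbs the prefactors. The identity then gives $\Omega\le c_\varepsilon e^{-(1-\varepsilon)2\kappa r}$. Theorem 1 and Corollary 1 yield the claims.

### Case 3. (Gaussian process noise, heavy-tailed output noise)

Let $a=1$ and $w\sim\mathcal N(0,\sigma^2)$, and let $v$ be Student with $\alpha>1$ degrees of freedom. Every stabilizing linear time-invariant controller passes some multiple of $v_t$ to the state, so its risk is at least $cr^{-\alpha}$. In contrast,
$$-\log\inf_u\mathcal R(u;[-r,r])\sim\frac r\sigma\sqrt{(1+\alpha)\log r}.\tag{6}$$

For a lower bound on $\Omega$, take the excursions $0$ and $\Delta_t=(2r+1)t/k$. Overlaps are supermultiplicative over independent blocks. Each pair of sensor steps has overlap at least $cr^{-(1+\alpha)}$, obtained by placing one outlier under each hypothesis. Including the Gaussian overlap gives the exponent
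$$(1+o(1))\Big(\frac{r^2}{2\sigma^2k}+\frac{1+\alpha}2k\log r\Big),$$
whose minimum over $k$ is (6).

For an upper bound, use the geometric mean in (2) and keep the $k$ steps after the last time $|\Delta_t|\le r^{1-\varepsilon}$. Each sensor factor is at most $c|\Delta_t|^{-(1+\alpha)/2}$. The Gaussian factors multiply to at most $\exp(-(2r-r^{1-\varepsilon})^2/(8\sigma^2k))$. Minimizing the exponent over $k$ and letting $\varepsilon\to0$ gives the same constant. Theorem 1 yields (6).

## 5 Conclusion and future work

Under Assumptions 1 and 2, the least failure exponent of a minimum-phase output is that of a test among $d+1$ hypotheses. With Assumption 3, the price of a large state constraint is asymptotically the cost of holding one equilibrium.

Three questions remain open. For underactuated plants, we identify the least state risk only up to a constant dilation, and we do not give a formula for the best offset. We require all moments of the process noise, whereas [1] requires four. Finally, our policies use the exact posterior, and we make no claim about their computational cost.

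## 6 Appendix

Observability gives a constant $c_0$ such that every excursion satisfies
$$|\Delta_t|\le c_0\max_{t-n<s\le t}|\delta_s|,\qquad t\ge n.\tag{7}$$

### 6.1 Proof of Theorem 1, parts 1 and 2

#### 6.1.1 Lower bound

Place a tuple from (2) in the last $k$ steps up to time $T$. The noises $\omega+\delta(\Delta^j)$ give the same measurements and inputs up to time $T-\tau$. Their values of $Hx_T$ are a common translate of the points $H\Delta_k^j$, so at least one lies outside $K$.

The sum of the $d+1$ failure indicators is therefore at least one. Integrating it against $\min_jp_k(\omega+\delta(\Delta^j))$ and the law of the earlier noise shows that $(d+1)\mathbb P(Hx_T\notin K)$ is at least the integral in (2). This holds for all $T\ge k$, which proves part 1.

#### 6.1.2 Competing paths

For part 2 we may take $u=0$. Both $f$ and $f_w$ are bounded, as follows by integrating $f(\omega)\le f(\omega+h)e^{\operatorname{osc}_1(\omega+h)}$ over $|h|\le1$, and over $v$ in the second case.

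On steps where only $w$ is retained, let $\operatorname{osc}_\varrho$ mean $\log\mathbb E[e^{\operatorname{osc}_\varrho(\omega)}\mid w]$. By Jensen's inequality, this dominates the oscillation of $\log f_w$ and has all exponential moments.

Fix $y=y_{1:T-\tau}$. The joint density of a state path and $y$ is $p_T$ evaluated at the noise they determine. Call it the likelihood of the path. Let $\Phi(z)$ be its supremum over paths with $Hx_T=z$, and put
$$\lambda_0=\inf\{\lambda>0:\ \{\Phi\ge\lambda\}\text{ fits in a translate of }K\}.$$
Since $\Phi$ is positive and bounded, $0<\lambda_0<\infty$. Choose $a$ with $\{\Phi\ge2\lambda_0\}+a\subset K$.

Suppose that the true path $x$ has $Hx_T+a\notin K$. Then $\Phi(Hx_T)<2\lambda_0$. Apply Helly's theorem to the compact convex sets $K-z$ with $\Phi(z)\ge\lambda_0/2$, whose intersection is empty. We obtain $d+1$ paths $\tilde x^j$ whose end points fit in no translate of $K$ and whose likelihoods exceed $\Phi(Hx_T)/4$.

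Fix a large $M$. Let $\sigma$ be the last time in $[0,T-1]$ at which all these paths are within $M$ of $x$. Put $k=T-\sigma$ and $\Delta_t^j=\tilde x_{\sigma+t}^j-x_{\sigma+t}$ for $1\le t\le k$. This tuple is *admissible*, meaning that it is allowed in (2) and $\max_j|\Delta_t^j|>M$ for $1\le t<k$.

The path that follows $\tilde x^j$ through time $\sigma$ and then follows $x$ has likelihood at most $\Phi(Hx_T)$. Compare it with $\tilde x^j$ and cancel the common initial factors:
$$p_k(\omega+h^j)\le4p_k(\omega+\delta(\Delta^j)+h^j),\qquad0\le j\le d.\tag{8}$$
Here $\omega$ is the true retained noise in the last $k$ steps. The shift $h^j$ changes only the first process noise, by $-A(\tilde x_\sigma^j-x_\sigma)$, so $|h^j|\le|A|M$.

#### 6.1.3 Discretization

Group the admissible tuples into cells according to the integer parts of their coordinates. Choose one admissible representative in each nonempty cell. Within a cell, each $\delta_t^j$ varies by at most a constant $\varrho$ independent of $M$. Put
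$$G(\omega)=\exp\Big(\operatorname{osc}_{\varrho+|A|M}(\omega_1)+\sum_{t=2}^k\operatorname{osc}_\varrho(\omega_t)\Big).$$
Write $p=p_k$. Let $p^j,G^j$ be $p,G$ evaluated at $\omega+\delta(\Delta^j)$ for the representative tuple. Then (8) implies the event
$$E=\{p/G\le4p^jG^j\text{ for all }j\}.$$

Let $\mu=\min(p,p^0,\dots,p^d)$. On $E$ we have $p/G\le4\mu\sum_jG^j$. For small $\varepsilon$, Hölder's inequality gives
$$\mathbb P(E)\le\Big(\int_Ep/G\Big)^{1-\varepsilon}(\mathbb EG^{1/\varepsilon})^\varepsilon,\qquad\int\mu G^j\le\Big(\int\mu\Big)^{1-\varepsilon}(\mathbb EG^{1/\varepsilon})^\varepsilon.$$
Consequently,
$$\mathbb P(E)\le c_{\varepsilon,M}\,c_\varepsilon^k\Big(\int\mu\Big)^{1-2\varepsilon}.\tag{9}$$
The constant $c_\varepsilon$ does not depend on $M$, which enters only the first factor of $G$.

#### 6.1.4 Summation

By admissibility, $\int\mu\le\Omega(K)$. Also, for each $j$,
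$$\int\mu\le\int\sqrt{pp^j}=\prod_tb_t^j,$$
where $b_t^j\le1$ is the corresponding one-step integral. Splitting that integral at $|w|=|\delta_t^{w,j}|/2$ and applying Cauchy–Schwarz gives
$$b_t^j\le2\,\mathbb P\big(|w_1|\ge|\delta_t^{w,j}|/2\big)^{1/2}.\tag{10}$$
For $t\le k-\tau$, the same bound holds with $\omega_1$ and $\delta_t^j$. By (7), every block of $n$ such steps contains a factor with
$$b_t^j\le\beta(M):=2\,\mathbb P(|\omega_1|\ge M/(2c_0))^{1/2}.$$

Set $\eta=\varepsilon/(2d+2)$. Then (9) gives
$$\mathbb P(E)\le c_{\varepsilon,M}\,\Omega(K)^{1-3\varepsilon}c_\varepsilon^k\,\beta(M)^{\eta\lfloor(k-\tau)_+/n\rfloor}\prod_{j,t}(b_t^j)^\eta.\tag{11}$$
Since $w$ has all moments, (10) implies $(b_t^j)^\eta\le c_\varepsilon(1+|N_t^j-AN_{t-1}^j|)^{-n-1}$, where $N_t^j\in\mathbb Z^n$ labels the cell. Summing backwards in time, the last product in (11) has total at most $c_\varepsilon^k$ over all cells. Since $\beta(M)\to0$, we can choose $M$, independently of $K$ and $T$, so that the sum over $k$ converges.

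The union of the events $E$ thus has probability at most $c_\varepsilon\Omega(K)^{1-3\varepsilon}$. For almost every $y$, its conditional probability bounds $\inf_a\mathbb P(Hx_T+a\notin K\mid y)$. The latter probability is continuous in $a$, because the posterior has a density. A rational $a$ can therefore be chosen measurably with arbitrarily small loss. Renaming $\varepsilon$ proves part 2.

We record one further consequence. Let $H=I$ and let $K$ be the ball of radius $r$. Every admissible tuple satisfies
$$r<\max_j|\Delta_k^j|\le\prod_{j,t}(1+|A|)(1+|\delta_t^{w,j}|).$$
By (10), inserting any fixed power of this product in (11) only changes the constant per step. Hence, for every $s>0$, some $\mathscr F_{T-1}$-measurable $a$ satisfies
$$\mathbb P(|x_T+a|>r)\le c_sr^{-s}.\tag{12}$$

### 6.2 Proof of Proposition 1 and of Theorem 1, part 3

Let $X'$ be a conditionally independent copy of $X=x_t^0$ given $\mathscr F_{t-1}$. By (12), $\mathbb P(|X-X'|>2r)\le2c_sr^{-s}$. The prediction error is $\mathbb E[X-X'\mid X,\mathscr F_{t-1}]$, so all its moments are uniformly bounded. Subtracting its conditional mean given $\mathscr F_t$ shows the same for $e_t$. The process $x^0$ is a stable linear system driven by $e$, $w$ and a constant. This proves part 1.

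The covariance of $e_t$ is nondecreasing in $t$, because revealing $x_1$ reduces the estimation problem at time $t+1$ to the one at time $t$. It therefore converges, and by the usual LQ cost formula the average defining $J_0$ is a limit. The LQ optimality conditions provide a costate $\pi_t$, affine in $\mathbb E[x_t^0\mid\mathscr F_t]$, with
$$\pi_t=Q\,\mathbb E[x_t^0\mid\mathscr F_t]+A^\top\mathbb E[\pi_{t+1}\mid\mathscr F_t],\qquad Ru_t^0=-B^\top\mathbb E[\pi_{t+1}\mid\mathscr F_t].$$
The cross term in the cost at time $t$ is thus $2\mathbb E(\pi_t^\top\bar x_t-\pi_{t+1}^\top\bar x_{t+1})$. If $J(u)<\infty$, its sum over $N$ steps is $O(\sqrt N)$. This proves part 2.

For part 3, put $\rho_t=\mathbb P(x_t^0+a_t\notin rK)$ and $D_r=\operatorname{diam}(rK)$. Take the copy $X'$ given either $\mathscr F_{t-1}$ or $\mathscr F_t$. Then $\mathbb P(|X-X'|>D_r)\le2\rho_t$. By Jensen's and Hölder's inequalities, the corresponding error $\zeta$ satisfies
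$$\mathbb E(|\zeta|-D_r)_+\le c_\varepsilon\rho_t^{1-\varepsilon}.$$
The prediction error equals $Ae_{t-1}+w_t-\mathbb Ew_t$. So $x^0$ is a stable linear system driven by these two errors and a constant. Summing its impulse response, averaging over time and applying Markov's inequality proves part 3.

Finally, apply Theorem 1(2) to $x_{t+\tau}^0$ to obtain an $\mathscr F_t$-measurable $a_t$. Replace $a_t$ by zero whenever it exceeds a large fixed bound. By part 1, the bound can be chosen so that the failure probability increases by at most $\Omega(K)$. The input $\bar u_t=F\bar x_t+D^+a_t$ keeps $\bar x$ and $\bar u$ bounded and gives $H\bar x_{t+\tau}=a_t$. This proves Theorem 1(3). ∎

### 6.3 Proof of Lemma 1

#### 6.3.1 Properties of the action

Integrating (3) over a unit ball gives $e^{-2\varphi(\omega)}\le c\,\mathbb P(|\omega_1-\omega|\le1)$. Hence
$$\psi(M):=\inf_{|\delta|\ge M/c_0}\varphi(\delta)\to\infty,\qquad\log(1+|w|)\le\eta\varphi(w,v)+c_\eta\tag{13}$$
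for every $\eta>0$. The second bound also holds with $\varphi_w(w)$. Taking $a=b$ in (3) shows that $\varphi$ and $\varphi_w$ grow at most polynomially.

For all $\varepsilon,\eta>0$, every $\xi$ is the end point of an excursion with
$$\sum_t\varphi(\delta_t)\le(1+\varepsilon)V(\xi)+c_{\varepsilon,\eta},\qquad k\le\eta V(\xi)+c_{\varepsilon,\eta}.\tag{14}$$
To see this, take an excursion of action at most $V(\xi)+1$. Restart it from zero at its last visit to the ball of radius $M$ before the final time. Only the first remaining shift changes, by at most $|A|M$, so (3) gives the first bound. By (7), the remaining length $k$ satisfies $\psi(M)\lfloor(k-1)/n\rfloor\le V(\xi)+1$. A large $M$ gives the second bound.

Combining (13) and (14) with $1+|\xi|\le\prod_t(1+|A|)(1+|\delta_t^w|)$ yields
$$\log(1+|\xi|)\le\eta V(\xi)+c_\eta\qquad\text{for every }\eta>0.\tag{15}$$
In particular, $\int(1+|\xi|)^se^{-\varepsilon V(\xi)}d\xi<\infty$ for all $s$ and all $\varepsilon>0$.

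#### 6.3.2 The posterior

The density $\nu_t(x_t^0+\xi)$ is a ratio of two likelihood integrals over alternative paths. In the numerator, the final displacement from the true path is $\xi$. Split the numerator according to the last time $\sigma<t$ at which the displacement is at most $M$, and put $k=t-\sigma$.

Fix the alternative path through time $\sigma$. Its later noise is $\omega+\delta(\Delta)+h$, with $h$ as in (8), but now all measurements are retained. In the denominator, keep only the continuations with $\Delta_s\in[0,1]^n$ for all $s$. The initial factors cancel. By (3), the contribution of this $k$ to the ratio is at most
$$c_{\varepsilon,M}\exp\Big(c_\varepsilon\sum_{s=\sigma+1}^t\varphi(\omega_s)\Big)\int e^{-(1-\varepsilon)\sum_s\varphi(\delta_s)}\,d\Delta_{1:k-1}.$$
The integral is over $|\Delta_s|>M$ for $1\le s<k$, with $\Delta_k=\xi$. The constant $c_\varepsilon$ does not depend on $M$.

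The first sum is at most $W_t+c_1k$. In the integral, split $1-\varepsilon$ as $(1-3\varepsilon)+\varepsilon+\varepsilon$. Bound the action below by $V(\xi)$ in the first factor and by $\psi(M)\lfloor(k-1)/n\rfloor$ in the second. The third factor integrates to at most $c_\varepsilon^k$, by (13) and the volume-preserving change of variables $\Delta\mapsto\delta^w$. For large $M$, the sum over $k$ converges. Renaming $\varepsilon$ gives the first bound in (4).

Taking $\varepsilon=1/2$ and using (15), we get $|e_t|^s\le c_se^{cW_t}$ for every $s\ge1$, with $c$ independent of $s$. Together with (13), this gives $|e_t|+|w_t|\le c_\eta e^{\eta W_t}$. Moreover, $W_{t-k}\le W_t+c_1k$. For small $\eta$, summing the stable impulse response of the risk-neutral loop gives the second bound in (4). Larger $\eta$ follow at once. ∎

### 6.4 Proof of Theorem 2

It suffices to prove the theorem for small $\varepsilon$, with fixed multiples of $\varepsilon$ in the risk exponents and in the index of $S$. Constants may depend on $K$ and $\varepsilon$.

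#### 6.4.1 Reductions

Of two unit balls for $w_t$ at distance greater than $\operatorname{diam}(rK)$, one causes failure, whatever the past. Since $\varphi_w$ grows at most polynomially, feasibility implies $L\le r^c$. Set $T=\lceil2L+r\rceil$. Choose $\lambda$ so large that $Tr^{-\theta\lambda}\le r^{-4-1/\varepsilon}$.

Let $\Lambda$ be a sufficiently large constant, chosen after $\lambda$. If $L\le\Lambda\log r$, take $u'=u^0$ and $m=0$. The conclusions follow for large $r$ from Proposition 1, (13) and (15). We may therefore assume $L>\Lambda\log r$. All constants and fixed powers of $r$ below are then absorbed by $e^{\varepsilon L}$. In particular, Proposition 1(3) gives
$$\langle\mathbb P(|x_t^0|>cr)\rangle\le e^{-(1-2\varepsilon)L}.\tag{16}$$

Choose $F_d$ such that $A_d=A+BF_d$ is nilpotent. Deviations from $u^0$ correspond to adapted sequences $g_t\in\operatorname{ran}B$ through
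$$g_t=\bar x_{t+1}-A_d\bar x_t,\qquad\bar u_t=F_d\bar x_t+B^+g_t,\qquad\bar x_{t+1}=\sum_{i<n}A_d^ig_{t-i},\tag{17}$$
where $g_t=0$ for $t<0$. Write $[g]=g\,\mathbf 1\{|g|\le c_2r\}$, with $c_2$ a large constant. Then $[g_t]=g_t$ whenever $x_t,x_{t+1}\in2rK$ and $|x_t^0|,|x_{t+1}^0|\le cr$.

If $J(u)>J_0+r^3$, replace $g_t$ by $[g_t]$. This lowers the cost to $J_0+O(r^2)$ and, by (16), changes the risk exponent by $O(\varepsilon L)$. We may thus assume $J(u)\le J_0+r^3$.

#### 6.4.2 Safe points

Consider a copy of the plant with first state $x_1=b+A\xi+w_1$, where $b$ is known and $\xi$ is not. A *rescue controller* is a causal output feedback for this copy. Let $q(\xi)$ be the probability that one of its first $3T$ states leaves $rK$. Call $b$ *safe* if some rescue controller satisfies
$$\int q(\xi)e^{-(1-\varepsilon)V(\xi)}d\xi\le e^{-(1-9\varepsilon)L}.\tag{18}$$

Every safe $b$ satisfies
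$$\operatorname{dist}(b+z,rK)\le c\qquad\text{for all }z\in S_{(1-12\varepsilon)L}.\tag{19}$$
Otherwise, writing $z=A\xi+w$, the first state would fail on unit neighborhoods of $\xi$ and $w$. Moving the last point of an excursion shows that $V(\xi+h)\le(1+\varepsilon)V(\xi)+c$ for $|h|\le1$. These neighborhoods would therefore contribute at least $e^{-(1-11\varepsilon)L}/c$ to (18), a contradiction. Taking $z=0$ shows that safe points have norm $O(r)$.

Under $u$, put $b_t=Ax_t+Bu_t$. Given the noise up to time $t$, the continuation of $u$ is a rescue controller for $b_t$. Denote its failure function by $q_t(\omega;\xi)$. The probabilities $P_t=\mathbb Eq_t(\omega;0)$ satisfy $\langle P_t\rangle\le3Te^{-L}$.

Suppose $V(\xi)\le L$ and $t$ is large. Place the excursion (14) in the last $k$ steps up to time $t$. Its shift leaves all measurements and inputs through time $t$ unchanged. Hence
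$$q_t(\omega;\xi)=q_t(\omega+\delta;0).$$
On the event $\{W_t<\lambda\log r\}$, condition (3) gives
$$\sum_s\varphi(\omega_s+\delta_s)\le(1+\varepsilon)\sum_s\varphi(\delta_s)+c_\varepsilon(W_t+c_1k)\le V(\xi)+5\varepsilon L,$$
provided that $\eta$ in (14) is small and $\Lambda$ is large. A change of variables now yields
$$\mathbb E\big[q_t(\omega;\xi);\,W_t<\lambda\log r\big]\le e^{V(\xi)+5\varepsilon L}P_t.$$

Integrate against $e^{-(1-\varepsilon)V}$. By (15), the set $\{V\le L\}$ has volume at most $ce^{\varepsilon L}$, and its complement contributes at most $ce^{-(1-2\varepsilon)L}$. The time average of the result is thus at most $e^{-(1-8\varepsilon)L}$. By Markov's inequality, the continuation of $u$ violates (18) with average probability at most
$$e^{-\varepsilon L}+2r^{-\theta\lambda}\le3r^{-\theta\lambda}.\tag{20}$$

#### 6.4.3 The offset

Let $(m,u_m)$ be a limit point of the time averages of $\mathbb E(\bar x_t,\bar u_t)$. Since $\mathbb E|\bar x_N|^2=O(N)$, it is an equilibrium pair. Jensen's inequality and Proposition 1(2) give $J_0+\gamma(m)\le J(u)$.

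The vector $b_t-\bar x_{t+1}$ is bounded in $L^2$, and $\langle\mathbb E|b_t|^2\rangle=O(r^3)$. By (20) and Cauchy–Schwarz, $m$ is within $O(1)$ of a convex combination $b^*$ of safe points. Carathéodory's theorem lets us use at most $n+1$ points. Part 4 follows from (19), and $|m|=O(r)$.

If $f$ is even and $K=-K$, then $V$ is even and the set of safe points is symmetric. It is nonempty by (20). In that case we take $b^*=m=0$.

Run the rescue controllers of these points on virtual copies of the plant, all with the same $\xi$ and the same noise. Their outputs can be computed from the real ones, because the differences between their states are known. Apply the corresponding convex combination of their inputs. Since $K$ is convex, this is a rescue controller for $b^*$ that satisfies (18) with an extra factor $n+1$.

#### 6.4.4 The override

Call time $t$ *quiet* if $|u_t^0|\le\sqrt r$ and some rational vector $o_t$, with $|o_t|\le\sqrt r$, satisfies
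$$\nu_t(o_t+\xi)\le e^{\varepsilon L-(1-\varepsilon)V(\xi)}\quad\text{for almost every }\xi.\tag{21}$$
This event, and the first such $o_t$ in a fixed enumeration, are $\mathscr F_t$-measurable.

By Lemma 1, time $t$ is quiet whenever $W_t<\lambda\log r$. The center can be made rational by an arbitrarily small one-step excursion, which preserves the measurements and the strict inequality. Therefore
$$\mathbb P(t\text{ is not quiet})\le2r^{-\theta\lambda}.\tag{22}$$
If $T$ consecutive times are not quiet, then $W$ stays positive throughout. Since $W_t=(W_{t-1}+\varphi(\omega_t)-c_1)_+$, exponential Markov's inequality bounds this probability by $2^{1-T}\le2e^{-L}$.

Suppose a policy has $(\bar x_\sigma,\bar u_\sigma)=(m,u_m)$ at a quiet time $\sigma$. With $\xi=x_\sigma^0-o_\sigma$, its next state is
$$x_{\sigma+1}=b^*+A\xi+w_{\sigma+1}+(m-b^*+Ao_\sigma+Bu_\sigma^0).$$
The last term is known and has size $O(\sqrt r)$. From time $\sigma+1$, we can remove it with $F_d$ and run the rescue controller on the remainder. Call this the *rescue from $\sigma$*. By (18) and (21), it keeps the next $3T$ states within $O(\sqrt r)$ of $rK$, except with conditional probability at most $(n+1)e^{-(1-10\varepsilon)L}$.

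For each $j\ge1$, define a virtual deviation $\bar x^j$ on $[jT,(j+3)T]$. It stays at $m$ until the first $t>jT$ such that $t-1$ is quiet and $t$ is not. It then follows the rescue from $t-1$. This rule is causal, because that rescue first changes the input at time $t$.

Let $t\in[(j+1)T,(j+3)T]$, and suppose that $[jT,(j+1)T)$ contains a quiet time. Then either a rescue has already begun, or $t-1$ is quiet. In both cases, $x_t^0+\bar x_t^j$ is a state of the rescue from some quiet time in $[jT,t)$. A union bound over that time gives
$$\mathbb P\big(\operatorname{dist}(x_t^0+\bar x_t^j,rK)>c\sqrt r\big)\le e^{-(1-11\varepsilon)L}.\tag{23}$$

It remains to join these policies. Let $\chi_j$ be the piecewise linear tent supported on $[(j+1)T,(j+3)T]$, with peak value one at its midpoint. The tents sum to one for $t\ge3T$. Define $u'$ by (17) with
$$g_t=\sum_j\chi_j(t)\,[\bar x_{t+1}^j-A_d\bar x_t^j].$$
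Its deviations from $x^0$ and $u^0$ are always $O(r)$.

Consider a large time $t+1$. Over $n$ steps, each weight changes by at most $n/T$. A tent whose support does not contain $[t-n+1,t+1]$ contributes only $O(r/T)=O(1)$ to $\bar x_{t+1}$. For the other tents, no clipping occurs unless one of the exceptional events in (16) or (23) occurs on this interval. Outside those events, $\bar x_{t+1}$ is within $O(1)$ of a convex combination of their $\bar x_{t+1}^j$.

By convexity, the state is then within $O(\sqrt r)$ of $rK$, and so lies in $(1+\varepsilon)rK$. The risk is at most $e^{-(1-12\varepsilon)L}$, which proves part 1.

If all times in $[t-4T,t]$ are quiet, every relevant virtual policy is still at $m$, so $(\bar x_t,\bar u_t)=(m,u_m)$. By (22), this fails with probability $O(Tr^{-\theta\lambda})$, which proves part 2. Proposition 1(2) then gives
$$J(u')\le J_0+\gamma(m)+O(r^2Tr^{-\theta\lambda})\le J_0+\gamma(m)+1/r.$$
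This completes part 3 and the proof. ∎

### 6.5 Proof of Corollary 1

The lower bound follows from parts 3 and 4 of Theorem 2.

For the upper bound, $u^0$ is feasible if $L\le\Lambda\log r$ and $r$ is large. Otherwise, take any $m$ with $m+S_{(1+\varepsilon)L}\subset(1-\varepsilon)rK$; if none exists, there is nothing to prove. Define quiet times by (21) with $\varepsilon'=\varepsilon/10$, and choose $\theta\lambda\ge4$.

Since $B$ is invertible, $\bar x_{t+1}$ can be set to any $\mathscr F_t$-measurable value. At quiet times, set it to $m$. At other times, use the vector from Theorem 1(2) for $x_{t+1}^0$, replaced by zero if its norm exceeds $c_2r$.

After a quiet time, the state is $m+A\xi+w_{t+1}+O(\sqrt r)$. Failure therefore requires $V(\xi)+\varphi_w(w_{t+1})>(1+\varepsilon)L$. By (13), (15) and (21), this has probability at most
$$c\,e^{\varepsilon'L-(1-2\varepsilon')(1+\varepsilon)L}.$$
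By Theorem 1(2) and Proposition 1(3), the other times contribute at most $c\,\Omega(rK)^{1-2\varepsilon'}$ to the risk. For large $r$, the total is at most $e^{-L}$.

The deviations are $O(r)$, and equal $(m,u_m)$ whenever $t-1$ and $t$ are quiet. By (22), the cost is at most $J_0+\gamma(m)+O(r^{-2})$. Minimizing over $m$ completes the proof. ∎
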